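# Demand-Aware Ride-Sharing Routing with $Q$ Seats: A $\sqrt Q$-Approximation up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to route ride-sharing vehicles with $Q$ seats when only the statistics of future requests are known. Vehicles start empty, travel times are fixed, and requests are independent across locations and time slots. Each request is either declined, or picked up on the spot and delivered by its deadline. Lin, Deng, Sun and Chen solved a two-rider version by dynamic programming, but the direct extension takes time exponential in $Q$. We give a policy computable in time polynomial in the network size, the horizon and $Q$. On every network, its expected number of riders is within a factor $O(\sqrt Q\log Q/\log\log Q)$ of that of the optimal online policy. For revenue, with positive payments that do not increase with delay and differ by a factor of at most $\rho$, the ratio is $O(\sqrt Q\log(2Q\rho)\log(2\rho))$. Both bounds extend to joint matching and routing for fleets of any size. We also show that ratio $O(Q^{1/2-\varepsilon})$ is impossible in deterministic polynomial time under the Exponential Time Hypothesis. Under the Strongish Planted Clique Hypothesis, no polynomial-time algorithm has ratio $o(\sqrt Q)$, even for one vehicle on a tree with known demand.**

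## I. Introduction

Ride-sharing saves the most when many customers share a vehicle, and studies on Manhattan taxi data show that larger vehicles allow much smaller fleets [3]. Filling the seats requires foresight. Every accepted rider adds a destination and a deadline, and these restrict which later requests the vehicle can serve.

Lin, Deng, Sun and Chen [1] proposed to obtain this foresight from demand statistics. They computed an optimal route for a vehicle that carries one rider and may pick up a second. They also observed that additional riders lead to a multi-stage problem of growing complexity, and they named demand-aware matching as a future direction. Later work [2] treats fleets of two-seat vehicles in which each vehicle makes one more pick-up.

The difficulty with $Q$ seats is the state space. An exact dynamic program remembers every rider on board, so the exponent of its running time grows linearly in $Q$. Using only a constant number $k$ of the seats restores polynomial time. However, it can lose a factor $Q/k$, for example when $Q$ riders appear one after another for the same long trip. To our knowledge, no polynomial-time policy with ratio $o(Q)$ was known.

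We show that the answer is $\sqrt Q$, up to logarithmic factors and subject to complexity hypotheses for the lower bound. The benchmark is the optimal online policy with unlimited computing power. Our contributions are as follows.

▷ In Sec. II, we extend the independent-demand model of [1] to any number of seats, pick-ups and vehicles. Unlike in [1], vehicles start empty and may decline requests.

▷ In Sec. III, we formulate the problem and give two lower bounds. Ratio $O(Q^{1/2-\varepsilon})$ is excluded for deterministic polynomial-time algorithms under the Exponential Time Hypothesis. Ratio $o(\sqrt Q)$ is excluded, even on trees, under the Strongish Planted Clique Hypothesis.

▷ In Sec. IV, we present our main result. A vehicle that stores only five values about its riders serves, in expectation, within a factor $O(\sqrt Q\log Q/\log\log Q)$ of the optimal number. For revenue the factor is $O(\sqrt Q\log(2Q\rho)\log(2\rho))$, where $\rho$ is the ratio of the largest payment to the smallest. Neither bound otherwise depends on the network or the horizon. The key step compares selection in hindsight among the riders of any online route with selection online.

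▷ In Sec. V, we obtain a randomized policy for joint matching and routing of a fleet, at a further loss of a factor 16.

## II. System Model

### A. Network Model

The network is a directed graph with $n$ nodes. Time is slotted, and edge $(i,j)$ has an integer travel time $\delta_{i,j}\ge1$. Let $d(i,j)$ be the fastest travel time from $i$ to $j$.

A *cell* $x=(i,t)$ is a node together with a slot. Its *successors* are $(i,t+1)$, reached by waiting, and the cells $(j,t+\delta_{i,j})$ for edges $(i,j)$. A *route* is a sequence of cells, each a successor of the previous one. We write $x\preceq y$ if some route leads from $x$ to $y$, including the case $x=y$.

### B. Ride-sharing Scenario

There are $M$ vehicles, each with at most $Q$ seats. Each starts empty in a given cell of slot 0. In a cell, a vehicle first drops off riders and may then pick up the request of that cell. A request goes to at most one vehicle and is lost if it is not picked up in its own cell. As in [1], [2], nodes may represent regions, which absorb short waits.

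An accepted rider stays in one vehicle and must be delivered on time in every realization of the demand.

### C. Travel Demand Model

Each cell $x=(i,t)$ holds at most one request. Its destination is $j\ne i$ with probability $p_x(j)$, where $\sum_jp_x(j)\le1$. Different cells are independent. In the notation of [1], $p_x(j)=P_i(t)P_{i,j}(t)$.

Each possible request $(x,j)$ has a deadline $D(x,j)$ with $t+d(i,j)\le D(x,j)\le T$, where $T$ is the horizon. We call the deadlines *$\alpha$-proportional* if $D(x,j)=t+\lfloor\alpha\, d(i,j)\rfloor$. Our algorithms allow arbitrary deadlines.

### D. Payment Model

A rider $(x,j)$ dropped off in slot $\tau\le D(x,j)$ pays $u_{x,j}(\tau)$. This payment is non-increasing in $\tau$ and lies in $[u_{\min},u_{\max}]$, where $u_{\min}>0$ and $u_{\max}$ are the smallest and largest possible payments. Let $\rho=u_{\max}/u_{\min}$.

Maximizing the number of riders is the case $\rho=1$. The delay-discounted fare of [1] is covered whenever it stays positive. With the fare rate $0.4$ used there, $\alpha=1.3$ and discount rate at most $0.21$, $\rho$ is at most $1.2$ times the ratio of the longest trip to the shortest.

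## III. Problem Formulation

A *policy* makes all routing and assignment decisions. It may use randomness and all requests that have appeared anywhere up to the current slot. Let $\mathsf{OPT}$ be the largest expected revenue of a feasible policy.

An algorithm is *efficient* if it makes its decisions in time polynomial in $n$, $T$, $Q$, $M$ and the bit length of the data. As in [1], the time may depend polynomially on the horizon. The algorithm has *ratio* $\gamma$ if its expected revenue is at least $\mathsf{OPT}/\gamma$ on every instance.

Our lower bounds use two hypotheses.

- The Exponential Time Hypothesis (ETH) says that, for some $c>0$, 3-SAT with $s$ clauses cannot be decided in time $O(2^{cs})$.
- The Strongish Planted Clique Hypothesis (SPCH) [5] says that, for some $c\in(0,1/2)$, no $s^{o(\log s)}$-time algorithm distinguishes, with success probability $2/3$, the random graph $G(s,1/2)$ from one with a planted clique of size $\lceil s^c\rceil$. We take it to cover randomized algorithms.

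***Theorem 1:*** The following hold even for one vehicle, equal payments, $\alpha$-proportional deadlines, and all probabilities equal to 0 or 1.

(a) Fix $\alpha\ge1$ and $\varepsilon>0$. Under ETH, no deterministic efficient algorithm has ratio $O(Q^{1/2-\varepsilon})$.

(b) Fix $\alpha>1$. Under SPCH, no efficient algorithm has ratio $o(\sqrt Q)$, even on trees with symmetric travel times.

*Proof:* We reduce from the hardness results of [4] and [5]. See Appendix IX-A. ∎

## IV. High-Capacity Demand-Aware Routing

This section treats one vehicle with $Q$ seats and starting cell $o$. We first solve a *counting instance*. In it, every rider pays 1 and each deadline is replaced by some $D'(x,j)\le D(x,j)$. Setting $D'(x,j)=-\infty$ deletes a request.

### A. Batch Policies

A *batch policy* keeps an ordered list of stops and inserts each new stop at the front or the back. At a time of its choice, it *delivers* the list. It then visits the stops in order along fastest paths, accepts nobody on the way, and ends with an empty list. It may also insert a *dummy stop*, which occupies a seat but has no rider.

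Consider a list with nodes $j_1,\dots,j_q$ and deadlines $D_1,\dots,D_q$. Put $z_1=0$ and $z_{k+1}=z_k+d(j_k,j_{k+1})$. The *summary* of the list is
$$c=(f,\ell,z,h,q)=\Big(j_1,\ j_q,\ z_q,\ \min_k(D_k-z_k),\ q\Big).$$
Thus $h$ is the latest permissible arrival at the first stop. Such summaries are standard in routing with time windows [6].

Inserting a stop $(j,D)$ into the empty list $\emptyset$ gives $(j,j,0,D,1)$. Inserting it into a list with summary $c$ gives
$$\begin{aligned}
\text{front: }&\big(j,\ \ell,\ d(j,f)+z,\ \min\{D,\ h-d(j,f)\},\ q+1\big),\\
\text{back: }&\big(f,\ j,\ z+d(\ell,j),\ \min\{h,\ D-z-d(\ell,j)\},\ q+1\big).
\end{aligned}$$
For a possible request $(x,j)$, let $I(x,c,j)$ be the set of summaries obtained in this way with $D=D'(x,j)$.

We call $c$ *safe* at $x=(i,t)$ if $q\le Q$ and $t+d(i,f)\le h$. Delivering a safe list from $x$ meets all its deadlines and frees the vehicle in the *release cell*
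$$r(x,c)=\big(\ell,\ t+\max\{1,\ d(i,f)+z\}\big).$$
The empty list is always safe. A safe summary has $0\le z,h\le T$, so there are only $O(n^2T^2Q)$ of them.

### B. Solution to the Counting Instance

Let $V(x,c)$ be the largest expected number of further riders of a batch policy that arrives in $x$ with summary $c$. Let $W(x,c)$ be the same quantity after the request of $x$ has been handled.

Both are $-\infty$ if $c$ is unsafe at $x$. Both are 0 if $c=\emptyset$ and the slot of $x$ exceeds $T$. Otherwise,
$$W(x,c)=\max\Big\{\max_{y\text{ successor of }x}V(y,c),\ \ V(r(x,c),\emptyset),\ \ \max_{j,\ c'\in I(x,c,j)}W(x,c')\Big\},\tag{1}$$
$$V(x,c)=W(x,c)+\sum_jp_x(j)\,g(x,c,j),\tag{2}$$
where
$$g(x,c,j)=\max\Big\{0,\ \max_{c'\in I(x,c,j)}\big(1+W(x,c')-W(x,c)\big)\Big\}.\tag{3}$$
The terms of (1) correspond to moving, delivering (omitted if $c=\emptyset$), and inserting a dummy stop. The quantity (3) is the gain from the option to accept $(x,j)$.

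We evaluate (1)–(3) in order of decreasing slot and, within a cell, decreasing $q$. This takes $O(n^4T^3Q)$ arithmetic operations on numbers of polynomial length. The policy that follows the maximizers stays safe and serves $V(o,\emptyset)$ riders in expectation.

For safe $c$, the recursion gives
$$0\le W(x,c)\le V(x,c),\qquad 0\le g(x,c,j)\le1.\tag{4}$$
The bound $g\le1$ comes from the dummy-stop term of (1). Following successors also gives
$$V(y,\emptyset)\le V(x,\emptyset)\quad\text{whenever }x\preceq y.\tag{5}$$

### C. Comparison with Unrestricted Policies

Consider the riders served on one realized route. A set of them is a *batch* if all its pick-ups occur strictly before all its drop-offs, and its drop-off slots are non-decreasing or non-increasing in the order of pick-up. A *batch sequence* is a sequence of batches, each completely dropped off no later than the first pick-up of the next. Its *size* is its total number of riders.

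***Lemma 1:*** Every set $S$ of riders served on one route by a vehicle with at most $Q$ seats contains a batch sequence of size at least $|S|/(4\sqrt Q)$.

*Proof:* See Appendix IX-B. ∎

Lemma 1 alone does not give a policy. Whether a rider belongs to the batch sequence depends on future requests, and an optimal policy may reorder all its drop-offs after every pick-up. The next lemma bounds the value of this hindsight.

***Lemma 2:*** Fix a counting instance, any feasible policy for the original instance, and one of its vehicles, starting in $o$. Let $N$ be the number of riders this vehicle accepts. Let $K$ be the largest size of a batch sequence among the riders it delivers by their deadlines $D'$. Then for every $\theta>4$,
$$\ln(\theta/4)\,\mathbb E[K]\ \le\ \theta\,V(o,\emptyset)+\theta e^{-\theta}\,\mathbb E[N].\tag{6}$$

*Proof:* See Appendix IX-C. ∎

The error term in (6) counts only the riders that the benchmark accepts. When $D'=D$, Lemma 1 gives $K\ge N/(4\sqrt Q)$, so $\theta$ of order $\log Q$ makes this term negligible. This is why the network size and the horizon do not enter our ratio.

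### D. Solution to the Revenue Problem

For $w>0$, let $\mathcal I_w$ be the counting instance in which $D'(x,j)$ is the last feasible drop-off slot with payment at least $w$. If there is no such slot, the request is deleted. Let $U$ be the set of distinct payment values, so that $|U|\le n^2T^2$.

**Algorithm 1** Demand-aware routing with $Q$ seats

1. Compute $d(i,j)$ for all pairs of nodes.
2. For each $w\in U$, solve (1)–(3) on $\mathcal I_w$ and set $V_w=V(o,\emptyset)$.
3. Choose $w\in U$ that maximizes $wV_w$.
4. Run the optimal batch policy of $\mathcal I_w$.

***Theorem 2:*** For one vehicle, Algorithm 1 is deterministic, uses $O(|U|\,n^4T^3Q)$ arithmetic operations, and has ratio
$$\Gamma=5\sqrt Q\,(1+\ln\rho)\,\frac{\theta}{\ln(\theta/4)},\qquad\text{where }\theta=11+2\ln(Q\rho).$$
In particular, $\Gamma=O(\sqrt Q\log(2Q\rho)\log(2\rho))$. For bounded $\rho$, $\Gamma=O(\sqrt Q\log Q/\log\log Q)$ as $Q\to\infty$.

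*Proof:* See Appendix IX-D. ∎

## V. Demand-Aware Matching and Routing for a Fleet

Vehicles that run Algorithm 1 separately may all pursue the same requests. We coordinate them with a linear program.

For a counting instance, (1)–(3) describe an acyclic Markov decision process of polynomial size for each vehicle, with that vehicle's own capacity and starting cell. Suppose vehicle $v$ runs a randomized batch policy alone. Let $y_{v,x,j}$ be the probability that it accepts $(x,j)$, and let $\mathcal Y_v$ be the set of attainable vectors $y_v$. For $\mathcal I_w$, define
$$L_w=\max\Big\{\sum_{v,x,j}y_{v,x,j}\ :\ y_v\in\mathcal Y_v\ \ \forall v,\quad\sum_vy_{v,x,j}\le p_x(j)\ \ \forall x,j\Big\}.\tag{7}$$
In terms of state-action frequencies, (7) is a linear program of polynomial size. Its solution gives a randomized Markov policy for each vehicle [7].

The constraints prevent conflicts only on average. Appendix IX-E gives a dispatch rule that resolves the actual conflicts and keeps the vehicles' trajectories independent.

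**Algorithm 2** Demand-aware matching and routing

1. Solve (7) for each $w\in U$, and choose $w$ that maximizes $wL_w$.
2. Activate each vehicle independently with probability $1/4$.
3. Run the batch policies of the active vehicles under the dispatch rule.

***Theorem 3:*** For any number of vehicles with at most $Q$ seats each, Algorithm 2 is an efficient randomized algorithm with ratio $16\Gamma$.

*Proof:* See Appendix IX-E. ∎

## VI. Discussions

### A. Why Not Compare with the Offline Optimum?

No ratio depending only on $Q$ is possible against a vehicle that knows the future. Start at the center of a star with $s$ leaves and unit travel times. In slot 1, let each leaf hold a request to the center with probability $1/s$. A policy serves at most $1/s$ riders in expectation, while an informed vehicle serves at least $1-1/e$.

### B. How Much Harder Does Uncertainty Make the Problem?

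Suppose demand is known, payments are equal, and there is one vehicle. Then the batch sequence of Lemma 1 can be executed directly, so Algorithm 1 has ratio $4\sqrt Q$. Under SPCH this is optimal up to a constant, by Theorem 1(b). Theorem 3 then shows that random demand and fleet coordination together worsen the best efficient ratio for equal payments by at most $O(\log Q/\log\log Q)$.

### C. What Is Not Covered?

Our constants are large. The stated $\Gamma$ falls below $Q$ only when $Q$ is in the thousands, so the theorems identify a growth rate and do not predict performance for small vehicles. We report no experiments. The analysis also does not cover compulsory acceptance, correlated demand, or riders who wait to be collected from another cell.

## VII. Related Work

### A. Demand-Aware Ride-sharing

The demand model and the two-rider dynamic program are due to [1]. For two-seat fleets, [2] gives a reformulation that loses a factor $1-1/e$, and a heuristic that solves it under a stated condition. High-capacity systems are usually run by repeated assignment [3] or by learned value functions [8]. These methods have no worst-case guarantee against the optimal policy over the whole horizon.

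### B. Offline Dial-a-Ride

Square-root ratios, up to logarithms, are known for minimizing the distance needed to serve given requests without deadlines [9], [10]. Recent algorithms and hardness results appear in [11]. The idea of aligning pick-up and drop-off orders by the Erdős–Szekeres theorem [12] comes from Gupta et al. [10], and Lemma 1 adapts it to timed routes. Our lower bounds are short reductions from [4], [5]. The tree construction follows the star encoding of dense subgraphs in [13].

### C. Online Selection

Approximating the optimal online policy has been studied for matching [14], [15]. Our dispatch rule builds on the idea in [15] of discarding unmatched resources at random in order to control correlations.

For selection among $s$ independent items with 0/1 values under a downward-closed constraint, Rubinstein [16] bounded the gap between hindsight and online selection by $O(\log s)$. Zhang [17] obtained $O(\log s/\log\log s)$ by comparing the moment generating function of the hindsight optimum with the online value. Li, Liu and Zhang [18] bound the related advantage of adaptive probing. Lemma 2 uses an exponential-moment argument of the same kind as [17]. What is new is that the items lie on an adaptively chosen route and that only the benchmark's accepted items are charged. This removes the dependence on the number of items.

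## VIII. Concluding Remarks

Under independent demand and with the right to decline requests, ride-sharing with $Q$ seats can be approximated efficiently within $\sqrt Q$, up to factors logarithmic in $Q$ and $\rho$. This holds on every network and for every fleet size. Under the hypotheses of Theorem 1, the exponent $1/2$ cannot be improved. It remains open whether the factor $\log Q/\log\log Q$ or the dependence on $\rho$ is necessary.

## References

[1] Q. Lin, L. Deng, J. Sun, and M. Chen, "Optimal demand-aware ride-sharing routing," in *Proc. IEEE INFOCOM*, 2018.

[2] Q. Lin, W. Xu, M. Chen, and X. Lin, "A probabilistic approach for demand-aware ride-sharing optimization," in *Proc. ACM MobiHoc*, 2019.

[3] J. Alonso-Mora, S. Samaranayake, A. Wallar, E. Frazzoli, and D. Rus, "On-demand high-capacity ride-sharing via dynamic trip-vehicle assignment," *PNAS*, vol. 114, no. 3, 2017.

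[4] I. Dinur and P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network," arXiv:1805.03867, 2018.

[5] P. Manurangsi, A. Rubinstein, and T. Schramm, "The strongish planted clique hypothesis and its consequences," arXiv:2011.05555, 2020.

[6] M. Savelsbergh, "The vehicle routing problem with time windows: Minimizing route duration," *ORSA Journal on Computing*, vol. 4, no. 2, 1992.

[7] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[8] S. Shah, M. Lowalekar, and P. Varakantham, "Neural approximate dynamic programming for on-demand ride-pooling," in *Proc. AAAI*, 2020.

[9] M. Charikar and B. Raghavachari, "The finite capacity dial-a-ride problem," in *Proc. IEEE FOCS*, 1998.

[10] A. Gupta, M. Hajiaghayi, V. Nagarajan, and R. Ravi, "Dial a ride from $k$-forest," *ACM Transactions on Algorithms*, vol. 6, no. 2, 2010.

[11] J. Zhao and M. Xiao, "Approximation and inapproximability of non-preemptive dial-a-ride," arXiv:2610.30021, 2026.

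[12] P. Erdős and G. Szekeres, "A combinatorial problem in geometry," *Compositio Mathematica*, vol. 2, 1935.

[13] M. Hajiaghayi and K. Jain, "The prize-collecting generalized Steiner tree problem via a new approach of primal-dual schema," in *Proc. ACM-SIAM SODA*, 2006.

[14] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, "Online stochastic max-weight bipartite matching: Beyond prophet inequalities," in *Proc. ACM EC*, 2021.

[15] M. Braverman, M. Derakhshan, and A. Molina Lovett, "Max-weight online stochastic matching: Improved approximations against the online benchmark," in *Proc. ACM EC*, 2022.

[16] A. Rubinstein, "Beyond matroids: Secretary problem and prophet inequality with general constraints," in *Proc. ACM STOC*, 2016.

[17] H. Zhang, "Tight bounds for downward-closed prophet and secretary problems," arXiv:2611.16880, 2026.

[18] J. Li, Y. Liu, and Y. Zhang, "Adaptivity gaps for stochastic probing with subadditive functions," in *Proc. IEEE FOCS*, 2025.

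## IX. Appendix

### A. Proof of Theorem 1

**a) Hardness under ETH.** Consider $k$ variables over an alphabet $\Sigma$ of size $s$, with one constraint on every pair of variables. Write $C_{ab}\subseteq\Sigma^2$ for the allowed label pairs of $(a,b)$, so that $C_{ba}$ is its transpose. Let $\mathrm{val}$ be the largest fraction of constraints satisfied by a labeling. By [4, Theorem 1], under ETH no polynomial-time algorithm distinguishes $\mathrm{val}=1$ from $\mathrm{val}<2^{(\log k)^{2/3}}/k$.

Build a network with a starting node followed by $2k$ stages.

- For $1\le a\le k$, stage $a$ has one directed path $P_{a,\sigma}$ for each $\sigma\in\Sigma$. The path has $ks$ nodes, indexed by the pairs $(b,\sigma')$ of a variable and a label.
- For $1\le b\le k$, stage $k+b$ has one single-node path $R_{b,\sigma'}$ for each $\sigma'\in\Sigma$.

Add edges from the starting node to the first node of every path of stage 1. Add edges from the last node of every path to the first node of every path of the next stage. All edges take one slot. Every node then has a *level*, which is the length of every path from the start to it.

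If $a\ne b$ and $(\sigma,\sigma')\in C_{ab}$, node $(b,\sigma')$ of $P_{a,\sigma}$ holds a request to $R_{b,\sigma'}$ in the slot equal to its level. Set $Q=k^2$ and $T=\lceil\alpha(k^2s+k)\rceil$.

If $\mathrm{val}=1$, follow a satisfying labeling through all stages without waiting. Accept the requests whose destinations lie on this route. This serves $k(k-1)$ riders, each along a fastest path.

Conversely, any route uses at most one label per stage. Extend its labels in the first and last $k$ stages to labelings $\sigma_L$ and $\sigma_R$. If the route serves $N$ riders, at least $N$ ordered pairs $(a,b)$ satisfy $(\sigma_L(a),\sigma_R(b))\in C_{ab}$.

Give each variable one of its two labels, independently and uniformly. For a pair $\{a,b\}$, the events "$a$ uses $\sigma_L$ and $b$ uses $\sigma_R$" and "$b$ uses $\sigma_L$ and $a$ uses $\sigma_R$" are disjoint, each with probability $1/4$. Hence $\mathrm{val}\cdot\binom k2\ge N/4$. In the second case of [4], this gives $N<2(k-1)2^{(\log k)^{2/3}}$.

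An algorithm with ratio $O(Q^{1/2-\varepsilon})$ serves $\Omega((k-1)k^{2\varepsilon})$ riders in the first case. It therefore separates the two cases for all $k$ above a constant. Smaller $k$ can be handled by enumeration.

**b) Hardness under SPCH.** By [5, Theorem 2], under SPCH no polynomial-time algorithm finds $k$ vertices spanning a number of edges within a factor $o(k)$ of the maximum. This holds even if the graph contains a $k$-clique.

Let $H$ be such a graph on $\{1,\dots,s\}$, with $k\ge2$. Give each vertex $a$ an independent uniform color $\chi(a)\in\{1,\dots,k\}$.

The tree has a left hub and a right hub, joined by an edge of length $B=\lceil5sk/(\alpha-1)\rceil$. Each vertex of $H$ has one leaf on each hub, at distance $s$ from it. The vehicle starts at the left hub. For each ordered adjacent pair $(a,b)$, the left leaf of $a$ holds a request to the right leaf of $b$ in slot $3s(\chi(a)-1)+s+b$. Set $Q=k^2$ and $T=3sk+\lfloor\alpha(B+2s)\rfloor$.

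To bound $\mathsf{OPT}$ from below, choose one clique vertex for each color that occurs on the clique. During the $3s$ slots of that color, drive to its left leaf, wait $s$ slots, and return. Accept its $k-1$ requests to the other clique vertices. From slot $3sk$, cross to the right hub and visit the $k$ clique leaves. The route ends by slot $5sk+B\le\alpha B$, so it meets all deadlines. The expected number of colors on the clique is at least $k/2$. Thus $\mathbb E[\mathsf{OPT}]\ge k(k-1)/2$.

Distinct leaves are at least $2s$ apart and $T=O(sk)$. Hence any route visits at most $Ck$ leaves by slot $T$, where $C\ge1$ depends only on $\alpha$. A route serving $N$ riders therefore yields at most $Ck$ vertices of $H$ spanning at least $N/2$ edges. Take a uniform $k$-subset of them, or pad them to $k$ vertices. Each edge survives with probability at least $k(k-1)/(Ck)^2\ge1/(2C^2)$.

An algorithm with ratio $\gamma(Q)=o(\sqrt Q)$ thus gives $k$ vertices spanning at least $k(k-1)/(8C^2\gamma(k^2))$ edges in expectation. The number of edges never exceeds $k^2$, so polynomially many repetitions attain half this amount with high probability. This is an $o(k)$-approximation, a contradiction. ∎

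### B. Proof of Lemma 1

The pick-up slots on a route are distinct. Order $S$ by them and cut it into consecutive groups of $2Q$ riders, the last group possibly smaller.

From each group except the last, remove the riders dropped off after the first pick-up of the next group. They are all on board at that pick-up, so at least $Q$ riders of the group remain. Batch sequences from different groups can now be concatenated.

Suppose $s$ riders remain in a group. By the Erdős–Szekeres theorem, at least $\sqrt s$ of them have monotone drop-off slots in pick-up order.

*Non-increasing case.* Every drop-off is at or after the drop-off of the last rider, which follows every pick-up. These riders form one batch.

*Non-decreasing case.* Form a block from the first rider and all riders picked up strictly before that rider's drop-off. Remove the block and repeat. Every block is a batch. All drop-offs of block $l$ occur no later than the drop-off of the first rider of block $l+1$. That drop-off occurs no later than the first pick-up of block $l+2$. So the odd blocks form a batch sequence, and so do the even blocks. One of the two has size at least $\sqrt s/2$.

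Each group except the last therefore contributes at least $\sqrt Q/2=2Q/(4\sqrt Q)$ riders. The last group has $s\le2Q$ riders and contributes at least $\sqrt s/2\ge s/(4\sqrt Q)$. Summing over the groups proves the lemma. ∎

### C. Proof of Lemma 2

Put $\lambda=\ln(\theta/4)$ and $\eta=\theta e^{-\theta}$. We track all ways of selecting batches from the vehicle's riders, and show that their total weight, suitably discounted, is a supermartingale.

**a) The route.** Let $X_0=o,X_1,\dots,X_{T+1}$ be the cells the vehicle visits, letting it wait after it has finished. The slot of $X_{T+1}$ exceeds $T$. Let $A_m$ indicate that it accepts a request in $X_m$, so that $N=\sum_{m=0}^TA_m$.

Let $\mathcal F_m$ be generated by the policy's random seed, the cells $X_0,\dots,X_m$, and all requests in slots before that of $X_m$. The event $X_m=(i,t)$ is determined by the seed and the requests before slot $t$. Hence, given $\mathcal F_m$, the request in $X_m$ has distribution $p_{X_m}$. This request and $A_m$ are $\mathcal F_{m+1}$-measurable.

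**b) Plans.** A *plan* of length $m$ is a sequence of choices for $X_0,\dots,X_{m-1}$. It has a *status*, which is either a nonempty summary or a release cell. The plan of length 0 has the cell $o$ as its status.

Let $x=X_m$. A plan of length $m$ is

- *present with summary $c$* if its status is $c$;
- *present with summary $\emptyset$* if its status is a cell $r\preceq x$;
- *away* if its status is a cell $r\not\preceq x$.

Its *value* is $V(x,c)$ if it is present with summary $c$, and $V(r,\emptyset)$ if it is away. By (5), a plan with status $r$ always has value at most $V(r,\emptyset)$.

Every plan can be extended by *skipping*, which keeps its status. A plan present with summary $c$ has up to four more extensions if the vehicle accepts a request $(x,j)$. Each *takes* the rider by choosing some $c'\in I(x,c,j)$ that is safe at $x$, and then choosing either $c'$ or $r(x,c')$ as its status.

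We discard extensions whose value at $X_{m+1}$ is $-\infty$. The remaining values are nonnegative. The plans of length $m$ and their values are $\mathcal F_m$-measurable.

Since $X_{m+1}$ is a successor of $x$, (1) and (5) give three bounds.

- The extension of an away plan has at most the value of that plan.
- The skipping extension of a present plan has value at most $W(x,c)$.
- A taking extension has value at most $W(x,c')$. By (3), this is at most $W(x,c)+g(x,c,j)-1$.

**c) Some plan of length $T+1$ takes $K$ riders.** Fix a realization and a batch sequence of size $K$. Take exactly its riders. Insert those of a batch at the back if its drop-off slots are non-decreasing, and at the front otherwise. Choose the release cell as the status at the last pick-up of each batch.

Consider any visited cell from the first to the last pick-up of a batch. All riders on the current list are on board the actual vehicle, so the list respects its capacity. The actual route later reaches their destinations in list order and by the deadlines $D'$. Fastest paths arrive no later, so the list is safe.

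For the same reason, the release slot is no later than the batch's last actual drop-off, which takes place at the release node. The plan is therefore present again at the first pick-up of the next batch. All its choices are allowed, and it is never discarded.

**d) The supermartingale.** Give a plan that has taken $k$ riders and has value $\phi$ the weight $e^{\lambda k+\theta\phi}$. Let $Z_m$ be the total weight of the plans of length $m$.

Fix a plan of length $m$ that is present with summary $c$. Write $V=V(X_m,c)$ and $W=W(X_m,c)$. Let $G=g(X_m,c,j)$ if the request $(X_m,j)$ appears, and $G=0$ if none does. By (2) and (4),
$$0\le G\le1,\qquad\mathbb E[G\mid\mathcal F_m]=V-W.$$

Convexity gives $e^{\theta(G-1)}\le e^{-\theta}+G$. Since $4e^\lambda=\theta$, the total weight of the extensions of this plan is at most
$$\begin{aligned}
e^{\lambda k+\theta W}\big(1+4A_me^{\lambda}e^{\theta(G-1)}\big)
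&\le e^{\lambda k+\theta W}\big(1+A_m(\eta+\theta G)\big)\\
&\le e^{\lambda k+\theta W}\,e^{\eta A_m}\,(1+\theta G).
\end{aligned}$$
Multiply by $e^{-\eta A_m}$ and take the expectation given $\mathcal F_m$. The result is at most
$$e^{\lambda k+\theta W}\big(1+\theta(V-W)\big)\le e^{\lambda k+\theta V},$$
which is the weight of the plan. The same conclusion is immediate for an away plan.

Summing over plans gives $\mathbb E[e^{-\eta A_m}Z_{m+1}\mid\mathcal F_m]\le Z_m$. Hence $Z_m\exp(-\eta\sum_{l<m}A_l)$ is a supermartingale, and
$$\mathbb E\big[e^{-\eta N}Z_{T+1}\big]\le Z_0=e^{\theta V(o,\emptyset)}.$$
By part c), $Z_{T+1}\ge e^{\lambda K}$. Jensen's inequality now yields $\lambda\,\mathbb E[K]-\eta\,\mathbb E[N]\le\theta V(o,\emptyset)$, which is (6). ∎

### D. Proof of Theorem 2

The running time follows from Sec. IV-B. Every rider served in $\mathcal I_w$ pays at least $w$. The expected revenue of the algorithm is therefore at least $\Lambda=\max_{w\in U}wV_w$.

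For any real $w\in(0,u_{\max}]$, the instance $\mathcal I_w$ equals $\mathcal I_{w'}$ for the smallest $w'\in U$ with $w'\ge w$. Thus $V_w\le\Lambda/\max\{w,u_{\min}\}$, and
$$\int_0^{u_{\max}}V_w\,dw\le(1+\ln\rho)\,\Lambda.\tag{8}$$

Take an optimal policy. Let $N$ be its number of riders and $N_w$ the number who pay at least $w$. The latter meet their deadlines in $\mathcal I_w$. With $\lambda=\ln(\theta/4)$ and $\eta=\theta e^{-\theta}$, Lemmas 1 and 2 give
$$\frac{\lambda}{4\sqrt Q}\,\mathbb E[N_w]\le\theta V_w+\eta\,\mathbb E[N].\tag{9}$$

We have $\int_0^{u_{\max}}\mathbb E[N_w]\,dw=\mathsf{OPT}$ and $u_{\max}\mathbb E[N]\le\rho\,\mathsf{OPT}$. Integrating (9) and using (8) gives
$$\Big(\frac{\lambda}{4\sqrt Q}-\eta\rho\Big)\mathsf{OPT}\le\theta(1+\ln\rho)\,\Lambda.$$

For $\theta=11+2\ln(Q\rho)$, we have $\lambda>1$ and $\theta\le11Q\rho$. Consequently,
$$\eta\rho=\frac{\theta\rho\, e^{-11}}{(Q\rho)^2}\le\frac{11e^{-11}}{Q}\le\frac{\lambda}{20\sqrt Q}.$$
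The coefficient of $\mathsf{OPT}$ is thus at least $\lambda/(5\sqrt Q)$, so $\mathsf{OPT}\le\Gamma\Lambda$. ∎

### E. Proof of Theorem 3

**a) The value of the linear program.** Fix $w$. By linear programming duality, there are prices $\pi_{x,j}\ge0$ with
$$L_w=\sum_{x,j}\pi_{x,j}p_x(j)+\sum_v\max_{y_v\in\mathcal Y_v}\sum_{x,j}(1-\pi_{x,j})\,y_{v,x,j}.$$

Call a request *cheap* if its price is at most $1/2$. Let $V^{(v)}$ be the value of (1)–(3) for vehicle $v$ after all other requests are deleted from $\mathcal I_w$. The corresponding policy is also a batch policy for $\mathcal I_w$. Writing $\Pi=\sum_{x,j}\pi_{x,j}p_x(j)$, we obtain
$$L_w\ge\Pi+\tfrac12\sum_vV^{(v)}.$$

Take an optimal fleet policy, and let $N$ and $N_w$ count riders over the whole fleet. Each request is served at most once. The expected number of served requests that are not cheap is therefore at most $2\Pi$. Apply Lemmas 1 and 2 to each vehicle's cheap riders who pay at least $w$. Since $\lambda/(4\sqrt Q)\le\theta$,
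$$\frac{\lambda}{4\sqrt Q}\,\mathbb E[N_w]\le2\theta\Pi+\theta\sum_vV^{(v)}+\eta\,\mathbb E[N]\le2\theta L_w+\eta\,\mathbb E[N].$$
This is (9) with $2L_w$ in place of $V_w$. The calculation in Appendix IX-D gives
$$\mathsf{OPT}\le2\Gamma\max_{w\in U}wL_w.\tag{10}$$

**b) The dispatch rule.** Inactive vehicles stay idle. Each active vehicle maintains the state of its batch policy from (7).

Fix a cell $x$ and condition on all that has happened before its slot. Let $a_{v,j}$ be the probability that vehicle $v$, in its current state, would accept $(x,j)$ if it appeared. This is 0 if $v$ is inactive, elsewhere, or in the middle of delivering a list. Put $s_v=\sum_jp_x(j)a_{v,j}$.

If $v$ operated alone, its *outcome* in $x$ would be "accept $j$" with probability $p_x(j)a_{v,j}$, and "nothing" with probability $1-s_v$. Number the vehicles and define
$$\mu_{v,j}=p_x(j)\,a_{v,j}\prod_{v'<v}(1-s_{v'}),\qquad\nu_{v,j}=\mu_{v,j}\prod_{v'<v}(1-a_{v',j}).$$
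Under independent outcomes, $\mu_{v,j}$ is the probability that $v$ is the first vehicle to accept anything and that it accepts $j$. Hence $\sum_{v,j}\mu_{v,j}\le1$. Also $\nu_{v,j}\le\mu_{v,j}$, and
$$\sum_v\nu_{v,j}\le p_x(j)\sum_va_{v,j}\prod_{v'<v}(1-a_{v',j})\le p_x(j).$$

The following rule is therefore well defined.

1. If $(x,j)$ appears, assign it to vehicle $v$ with probability $\nu_{v,j}/p_x(j)$. In that case, call $(v,j)$ the *leader*.
2. If no assignment is made, including when no request appears, choose the leader $(v,j)$ with probability $(\mu_{v,j}-\nu_{v,j})/(1-\sum_{v',j'}\nu_{v',j'})$. With the remaining probability there is no leader.
3. If the leader is $(v,j)$, vehicle $v$ has outcome "accept $j$" and all earlier vehicles have outcome "nothing". Later vehicles draw their outcomes independently. If there is no leader, all outcomes are "nothing".
4. Each vehicle continues its policy conditionally on its outcome, using its own randomness. An acceptance without an assignment in step 1 is carried as a dummy stop.

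The leader is $(v,j)$ with total probability $\mu_{v,j}$. The outcomes thus have exactly the joint distribution of independent outcomes. Different cells of one slot involve different vehicles and independent randomness. By induction over slots, the vehicles' state trajectories are independent, and each active vehicle's trajectory is distributed as if it operated alone. In particular, all capacities and deadlines are respected.

**c) The number of assigned riders.** A vehicle is active with probability $1/4$, so $p_x(j)\,\mathbb E[a_{v,j}]=y_{v,x,j}/4$. For $p_x(j)>0$, the constraints of (7) give
$$\sum_v\mathbb E[a_{v,j}]\le\tfrac14,\qquad\sum_v\mathbb E[s_v]\le\tfrac14.$$
By independence of the trajectories, the probability that $(x,j)$ is assigned to $v$ is
$$\mathbb E[\nu_{v,j}]\ge\frac{y_{v,x,j}}4\Big(1-\sum_{v'<v}\mathbb E[s_{v'}]-\sum_{v'<v}\mathbb E[a_{v',j}]\Big)\ge\frac{y_{v,x,j}}8.$$

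The fleet therefore serves at least $L_w/8$ riders in expectation, each paying at least $w$. By (10), its expected revenue is at least $\mathsf{OPT}/(16\Gamma)$. The linear programs and the dispatch rule take polynomial time. ∎
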